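\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Filter}{Filter}

\begin{document}

\title{Robust Clustering under Moment Bounds: A Sharp Separation Threshold and the Exact Minimax Risk for Many Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust clustering methods, such as convex clustering with the Median of Means estimator, aim to handle heavy tails, outliers, high dimension and an unknown number of clusters together. We determine the best accuracy that any method can reach when the clusters are many. Consider a uniform mixture of $k$ distributions on $\R^d$ with covariances at most $\sigma^2I$ and means at least $\Delta$ apart. Let $k\to\infty$ with $d\gg k$ and $n\gg kd\log d$ observations, a vanishing fraction of which are adversarial. The minimax misclustering rate is then discontinuous at $\Delta=\sigma\sqrt{2k}$. Above this separation by any fixed factor, it equals $k\sigma^2/\Delta^2+o(1)$, which stays below one half, and almost all means can be located. Below it by any fixed factor, it tends to one. The upper bound is attained by a polynomial-time algorithm that is given $\sigma$, $\Delta$ and an accuracy level. Its guarantee needs neither the value of $k$ nor independence, and it allows a small constant fraction of outliers that does not shrink with $k$. Earlier guarantees required an unspecified large multiple of $\sigma\sqrt k$. With a larger sample and exhaustive search, we also obtain the threshold and the exact risk under a bound on the $p$-th moments, for every $p>2$.
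\end{abstract}

\section{Introduction}

A clustering method for contaminated data should tolerate heavy tails and arbitrary outliers, work in high dimension, and find the number of groups by itself. De et al.\ \cite{De} pursue these goals with COMET, which combines a fusion penalty with the Median of Means (MoM) estimator. Their theorem controls the fitted centroids on a single block, for bounded independent errors. Among the remaining difficulties they list patterned contamination, higher dimension and weaker assumptions on the errors.

The natural assumptions for a MoM method are a variance bound and a limit on the number of outliers. This paper asks \textbf{how accurately data can be clustered under these assumptions alone}. For $k$ clusters of equal size, variance at most $\sigma^2$ in every direction, and centres at least $\Delta$ apart, the right order of separation is known to be $\sigma\sqrt k$ \cite{DKKLT22,DKLP}. The known algorithms work when $\Delta/(\sigma\sqrt k)$ is a large constant. They do not say where clustering becomes possible, how the best error depends on the separation, or whether efficient algorithms reach that error.

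We answer all three questions for large $k$. Suppose that $2k\sigma^2/\Delta^2\to\theta$, in the high-dimensional, large-sample regime of Theorem~\ref{thm:minimax}. Then
\[
\text{minimax misclustering rate}\ \longrightarrow\
\begin{cases}\theta/2,&\theta<1,\\ 1,&\theta>1,\end{cases}
\]
and the limit is attained in polynomial time. Just above the critical separation, almost every centre can be located and half of the observations can be labelled correctly. Just below it, both fractions tend to zero in the worst case.

The reason for the jump is geometric. Take a set of $n/k$ uncontaminated points with small variance. Either it sits at a true centre, or it is spread thinly over many clusters. In the second case its mean is within about $\sigma\sqrt k$ of an average of many nearby centres. We show that all such averages can be covered by a bounded number of tiny balls, whatever $k$ and $d$ may be. The false centres therefore lie in a bounded number of balls of radius about $\sigma\sqrt k$. A ball whose radius is a fixed factor below $\Delta/\sqrt2$ holds only boundedly many $\Delta$-separated points. Thus, once $\sigma\sqrt k<\Delta/\sqrt2$, the false centres cannot imitate a large separated family, and a convex program can remove almost all of them.

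\section{Contributions}

\begin{itemize}
\item \textbf{An Algorithm at the Threshold:} Suppose that every cluster holds at least a $(1+\eta)2\sigma^2/\Delta^2$ fraction of the data, and that $\sigma/\Delta$ and the outlier fraction are below a constant depending only on $\eta$. We give a polynomial-time algorithm with expected error at most $k\sigma^2/\Delta^2+\eta$. The result is about a fixed data set, in any dimension, and the outliers may far outnumber a cluster (Theorem~\ref{thm:main}).

\item \textbf{The Exact Minimax Risk:} For high-dimensional uniform mixtures with many components, enough observations and vanishing contamination, we find the limiting risk under a $p$-th moment bound, for every $p\ge2$. The threshold is $\Delta=\sqrt2\,\sigma k^{1/p}$ (Theorem~\ref{thm:minimax}).

\item \textbf{All-or-Nothing Recovery of Centres:} In the same regime, the fraction of means that can be located in the worst case jumps from one to zero at the threshold (Corollary~\ref{cor:centres}).
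\end{itemize}

\section{Related Works}

\noindent\textbf{Convex and Median of Means Clustering:}
Tan and Witten \cite{TW} study the statistical properties of convex clustering, and Dunlap and Mourrat \cite{DM} show that it can fail on nearby balls. Liu, Sun and Tan \cite{LST} analyse its breakdown point under the Huber loss. MoM objectives are used for centre-based clustering in \cite{Paul} and with fusion penalties in \cite{De}. Our lower bounds apply to all of these methods.

\noindent\textbf{Mixtures with Bounded Moments:}
The closest work builds on list-decodable mean estimation \cite{CSV,DKS}. Diakonikolas et al.\ \cite{DKKLT22} cluster $99\%$ of a bounded-covariance mixture in almost linear time, at separation $\sigma\sqrt k$ up to logarithms. Diakonikolas, Kane, Lee and Pittas \cite{DKLP} treat uniform mixtures at separation $C(\sigma_a+\sigma_b)\sqrt k$, with unknown component scales and a large constant $C$. Both allow an outlier fraction of order $1/k$. Dmitriev et al.\ \cite{Dm} allow outliers that outnumber a cluster, and obtain order-optimal lists of means. Higher moments are exploited in \cite{HL,KSS}. These results hold up to constants or larger factors. Sharp thresholds are known for Gaussian mixtures \cite{CY}, but we know of none for the moment classes considered here.

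\noindent\textbf{Tools Taken from Earlier Work:}
Our filter is a variant of SIFT \cite{SIFT}, whose whitened scores we use. The test \eqref{eq:test} is modelled on the Ky Fan program of \cite{DKLP}. The program \eqref{eq:energy} is in the spirit of the Motzkin--Straus formulation of independent sets \cite{MS}. The rule \eqref{eq:assign} is the sparsemax map \cite{MA}, and the last stage uses random-order ball carving \cite{CKR}. Lemma~\ref{lem:pack} is Rankin's packing argument \cite{Ra}. Product examples like the one in our lower bound are a familiar obstruction at order $\sigma\sqrt k$. The main new step is the proof that clustering is possible as soon as this obstruction disappears (Lemmas~\ref{lem:list}--\ref{lem:select}).

\section{Proposed Method}\label{sec:method}

The input consists of $x_1,\dots,x_n\in\R^d$, a moment order $p\ge2$, scales $\sigma,\Delta>0$ and an accuracy $\eta\in(0,1/4]$. The critical cluster weight is
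\[
\tau=(\sqrt2\,\sigma/\Delta)^p .
\]
We rescale the data so that $\Delta=\sqrt2$ and $\tau=\sigma^p$. We fix constants $\zeta,s,\gamma$ in this order, each sufficiently small in terms of $p$, $\eta$ and its predecessors. Put
\[
\alpha=(1+\eta)\tau,\qquad \varrho=1-\frac{\eta}{2p},\qquad D_0=\sqrt2-8s,\qquad K=\frac{10}{\sqrt\eta}.
\]
All projections are orthogonal, and $[n]=\{1,\dots,n\}$.

The subroutine $\Filter(T,\kappa,R)$ starts with weights $q_i=1$ for $i\in T$. Suppose that $M=\sum_{i\in T}q_ix_ix_i^\top$ has at least $R$ eigenvalues above $\kappa$. Using its top $R$ eigenpairs $(\lambda_j,v_j)$, the subroutine sets
\[
t_i=\sum_{j=1}^R\frac{\ip{x_i}{v_j}^2}{\lambda_j},\qquad
q_i\leftarrow q_i\Big(1-\frac{t_i}{\max_{l:q_l>0}t_l}\Big),
\]
and repeats. Otherwise it returns the projection onto the eigenvectors of $M$ with eigenvalues above $\kappa$.

Three convex programs are used. For $p=2$, the first accepts a proposed centre $\nu$ if there is a probability vector $f$ with $f_i\le1/(\alpha n)$ and
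\begin{equation}\label{eq:test}
\tr\Big(\sum_i f_i(x_i-\nu)(x_i-\nu)^\top-2\tau I\Big)_+\le100\gamma .
\end{equation}
Here $\tr(\cdot)_+$ is the sum of the positive eigenvalues. The second selects centres from a finite set $\cN$ by minimizing a Gaussian kernel energy:
\begin{equation}\label{eq:energy}
\min_{\lambda\ge0}\ F(\lambda)=\sum_{\nu,\nu'\in\cN}\lambda_\nu\lambda_{\nu'}e^{-\beta\|\nu-\nu'\|^2}-2\sum_{\nu\in\cN}\lambda_\nu,
\qquad \beta=\frac{\log(1/\tau)}{1+\varrho^2}.
\end{equation}
The third assigns to a point $x$ a probability vector on the selected set $\cC$:
\begin{equation}\label{eq:assign}
\pi(x)=\operatorname*{argmin}_{\pi\ge0,\ \sum_c\pi_c=1}\ \sum_{c\in\cC}\pi_c\|x-c\|^2+\frac1p\sum_{c\in\cC}\pi_c^2 .
\end{equation}

\begin{algorithm}[htb]
\caption{Clustering at the critical separation, for $p=2$}\label{alg}
\textbf{Input}: $x_1,\dots,x_n$, rescaled so that $\Delta=\sqrt2$\\
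\textbf{Hyperparameters}: $\sigma,\eta$\\
\textbf{Output}: centres $\cC$ and a label for every observation
\begin{algorithmic}[1]
\STATE Set $\Pi=\Filter([n],(1+\eta/2)n\tau,\lceil8/(\eta\tau)\rceil)$ and $y_i=\Pi x_i$.
\STATE Let $B_i=\{j:\|y_j-y_i\|\le2K\}$. Let $P_i$ project onto the eigenvectors of $\frac1n\sum_{j\in B_i}(y_j-y_i)(y_j-y_i)^\top$ with eigenvalues above $\gamma^3$. For $i,l\in[n]$, let $T_{il}=\{j\in B_i:\|P_i(y_j-y_l)\|\le\gamma\}$.
\STATE Whenever $|T_{il}|\le\gamma n$, set $\Pi_{il}=\Filter(T_{il},8\gamma n\tau,\lceil8\gamma/\tau\rceil)$ and propose the points $\Pi_{il}x_j$, $j\in[n]$. Let $\cL$ be the proposals that pass \eqref{eq:test}.
\STATE Take a maximal $\cN\subseteq\cL$ with pairwise distances above $8s$. Solve \eqref{eq:energy} and keep the points with $\lambda_\nu\ge1/2$. While two kept points are closer than $D_0$, delete both. Call the result $\cC$.
\STATE If $\cC\ne\emptyset$, draw the label of each $x_i$ from $\pi(x_i)$.
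\STATE Set $\Pi_0=\Filter([n],4n\tau,\lceil\gamma/\tau\rceil)$ and $\cC'=\{c\in\cC:\|(I-\Pi_0)c\|>\zeta\}$. Let $\Pi_c$ project onto the span of $c$ and the range of $\Pi_0$. Say that $c\in\cC'$ \emph{claims} $x$ if $\|\Pi_c(x-c)\|\le5s$.
\STATE Order the unclaimed observations uniformly at random. Relabel each unclaimed $x_i$ by the index of the first unclaimed $x_j$ with $\|\Pi_0(x_i-x_j)\|\le1/4$.
\end{algorithmic}
\end{algorithm}

Steps 6 and 7 serve only to handle very large clusters. For $p>2$ we omit them and replace Steps 1--3 by exhaustive search. For each $S\subseteq[n]$ with $|S|\ge\alpha n$, we add to $\cL$ one point $\nu$ with $\sup_{\|v\|=1}|S|^{-1}\sum_{i\in S}|\ip{x_i-\nu}{v}|^p\le\tau$, if there is one.

\section{Theoretical Properties}

\subsection{Finite Sample Guarantee and Exact Minimax Risk}

Let $A_1,\dots,A_k\subseteq[n]$ be disjoint clusters with centres $\mu_1,\dots,\mu_k$. The remaining indices form the outlier set $O$. Consider the following conditions.
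\begin{itemize}
\item[(A1)] $\|\mu_a-\mu_b\|\ge\Delta$ for $a\ne b$.
\item[(A2)] $|A_a|^{-1}\sum_{i\in A_a}|\ip{x_i-\mu_a}{v}|^p\le\sigma^p$ for every $a$ and every unit vector $v$.
\item[(A3)] $|A_a|\ge(1+\eta)\tau n$ for every $a$.
\item[(A4)] $\tau\le\delta$ and $|O|\le\delta n$.
\item[(A5)] $|A_a|\le\tau n/\eta$ for every $a$.
\end{itemize}
The error of a partition of $[n]$ into any number of blocks $\hat A_j$ is
\[
\err=1-\frac1n\max_\phi\sum_a|A_a\cap\hat A_{\phi(a)}|,
\]
where $\phi$ ranges over partial one-to-one matchings of clusters with blocks. Outliers count as errors.

\begin{theorem}\label{thm:main}
For every $p\ge2$ and $\eta\in(0,1/4]$ there is $\delta=\delta(p,\eta)>0$ such that the following holds for all $n,d,k$ and all data satisfying (A1)--(A4).
\begin{itemize}
\item[(i)] If $p=2$, or if (A5) holds, the method of Section~\ref{sec:method} satisfies
\[
\E\,\err\le\frac{k\tau}{2}+\eta .
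\]
The expectation is over the randomness of the method. For $p=2$ the bound is $k\sigma^2/\Delta^2+\eta$.
\item[(ii)] If (A5) holds, then $\big||\cC|-k\big|\le\eta k$, and all but at most $\eta k$ centres are within $\eta\Delta$ of $\cC$.
\end{itemize}
\end{theorem}

Now let the observations be independent draws from a uniform mixture of $k$ laws on $\R^d$. The means $\mu_a$ are at least $\Delta$ apart, and component $a$ satisfies $\E|\ip{x-\mu_a}{v}|^p\le\sigma^p$ for all unit $v$. An adversary sees the sample and replaces at most $\varepsilon n$ observations. The error is measured against the component labels. Let $\mathcal R$ be the infimum, over all randomized estimators, of the worst-case expected error. Estimators may know $k$, $p$, $\sigma$, $\Delta$ and $\varepsilon$.

\begin{theorem}\label{thm:minimax}
Fix $p\ge2$. Let $k\to\infty$, $d/k\to\infty$, $\varepsilon\to0$ and $k(\sqrt2\sigma/\Delta)^p\to\theta$. Suppose that $n/(kd\log d)\to\infty$ if $p=2$, and that $n/(kd^{1+p/2})\to\infty$ if $p>2$. Then
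\[
\mathcal R\to\theta/2\quad\text{if }0\le\theta<1,\qquad\qquad \mathcal R\to1\quad\text{if }\theta>1 .
\]
For $p=2$ the limit is attained in polynomial time.
\end{theorem}

\begin{corollary}\label{cor:centres}
Assume the conditions of Theorem~\ref{thm:minimax}. If $\theta<1$, there is an estimator that, with probability tending to one, returns $(1+o(1))k$ points such that all but $o(k)$ means are within $o(\Delta)$ of one of them. If $\theta>1$, then for every estimator that returns $O(k)$ points, there are mixtures for which the expected fraction of means within $\Delta/3$ of a returned point tends to zero.
\end{corollary}

All proofs are in the supplementary material.

\subsection{Computational Complexity and Other Competing Methods}

We treat eigendecompositions and convex programs as exactly solvable polynomial-time primitives. Each call to $\Filter$ has at most $n$ rounds. Algorithm~\ref{alg} therefore uses $O(n^3)$ eigendecompositions, at most $n^3$ semidefinite feasibility tests, one convex quadratic program in at most $n^3$ variables, and $n$ projections onto a simplex. These counts do not depend on $\eta$ or $k$. Table~\ref{tab} compares the guarantees.

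\begin{table}[htb]
\centering
\begin{tabular}{llll}
\textbf{Method}&\textbf{Separation}&\textbf{Outlier fraction}&\textbf{Error}\\\hline
\cite{DKKLT22}&$\sigma\sqrt k\,\mathrm{polylog}$&order $1/k$&$1\%$\\
\cite{DKLP}&$C\sigma\sqrt k$, $C$ large&order $1/k$&$5\%$\\
Theorem~\ref{thm:main}&any fixed factor above $\sigma\sqrt{2k}$&small constant&$k\sigma^2/\Delta^2+\eta$\\
Any method (Theorem~\ref{thm:minimax})&any fixed factor below $\sigma\sqrt{2k}$&none&$1-o(1)$\\\hline
\end{tabular}
\caption{Many equal clusters with a common covariance bound}\label{tab}
\end{table}

\section{Limitations}

The constant $\delta$ comes from covering arguments and is very small, so the results describe large $k$. Algorithm~\ref{alg} is meant to establish what is possible in polynomial time, and we report no experiments. It needs $\sigma$ and $\Delta$, whereas \cite{DKLP} adapts to unknown and unequal scales. It finds most centres, and determines $k$ only up to a factor $1\pm\eta$. For $p>2$ our method is not efficient and needs (A5). We do not determine the critical window around $\theta=1$, or the exact risk at a fixed positive outlier fraction.

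\section{Conclusion}

For many equal clusters in high dimension, clustering under a $p$-th moment bound becomes possible at $\Delta=\sqrt2\,\sigma k^{1/p}$, where the minimax error drops from one to one half. In the finite-variance case, a polynomial-time method attains both the threshold and the whole risk curve. This gives an exact benchmark for MoM and convex clustering methods.

\appendices
\section{Supplementary Material}

Until the end of the proof of Theorem~\ref{thm:main}, we assume (A1)--(A4) with $\Delta=\sqrt2$. The notation $o(\cdot)$ refers to $\delta\to0$ with $p,\eta,\zeta,s,\gamma$ fixed, uniformly in $n,d,k$ and the data. Constants in $O(\cdot)$ depend only on these five parameters, and $C$ depends only on $p$.

Write $n_a=|A_a|$, $w_a=n_a/n$, and $\xi_i=x_i-\mu_a$ for $i\in A_a$. Then $w_a\ge\alpha$ and $k\tau\le1/(1+\eta)$. For weights $f$, write $f(S)=\sum_{i\in S}f_i$. By (A2), every projection $P$ satisfies
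\begin{equation}\label{eq:proj}
\frac1{n_a}\sum_{i\in A_a}\|P\xi_i\|^2\le\sigma^2\rank P,\qquad\text{where }\sigma=o(1).
\end{equation}

\subsection{Two Geometric Lemmas}

\begin{lemma}\label{lem:pack}
A ball of radius $r<D/\sqrt2$ contains at most $(1-2r^2/D^2)^{-1}$ points with pairwise distances at least $D$.
\end{lemma}
\begin{proof}
For $m$ such points, $m(m-1)D^2\le\sum_{i,j}\|z_i-z_j\|^2\le2m^2r^2$.
\end{proof}

Let finitely many points $z_j\in\R^d$ carry positive weights $\omega_j$ of total mass at most one, and let $L\ge1$. An \emph{$L$-bulk mean} is a point $\sum_jf_jz_j$, where $f$ is a probability vector, $f_j\le L\omega_j$, and $\{z_j:f_j>0\}$ has diameter at most $L$.

\begin{lemma}\label{lem:bulk}
For every $r>0$, the $L$-bulk means can be covered by a number of balls of radius $r$ that depends only on $L$ and $r$.
\end{lemma}
\begin{proof}
Take a maximal family of admissible vectors $f$ with disjoint supports. Each support has $\omega$-mass at least $1/L$, so the family has at most $L$ members. Fix one point $o$ in each of these supports. Every admissible support meets one of them, and so lies within $2L$ of one of the points $o$.

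For such an $o$, define $H:L^2(\omega)\to\R^d$ by
\[
Hg=\sum_{j:\|z_j-o\|\le2L}\omega_jg_j(z_j-o).
\]
Its Hilbert--Schmidt norm is at most $2L$. Hence at most $16L^3/r^2$ of its singular values exceed $r/(2\sqrt L)$. Let $V$ be the span of the corresponding left singular vectors.

A bulk mean whose support lies within $2L$ of $o$ equals $o+Hg$, where $g=f/\omega$ and $\|g\|^2_{L^2(\omega)}\le L$. It is therefore within $r/2$ of $o+\{v\in V:\|v\|\le2L\}$. This set has an $r/2$-net whose size depends only on $L$ and $r$.
\end{proof}

\subsection{The Candidate List}

\begin{lemma}\label{lem:filter}
$\Filter(T,\kappa,R)$ stops after at most $|T|$ updates and returns a projection $\Pi$ of rank less than $R$. Let $q$ be its final weights. If $S\subseteq T$ and $\sum_{i\in S}x_ix_i^\top\preceq uI+B$ with $B\succeq0$ of rank at most $j$, then
\begin{equation}\label{eq:loss}
|S|-q(S)\le\Big(\frac jR+\frac u\kappa\Big)\big(|T|-q(T)\big).
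\end{equation}
If $S\subseteq T\cap A_a$ and $q(S)>0$, then
\begin{equation}\label{eq:resid}
\|(I-\Pi)\mu_a\|\le\frac{\sqrt\kappa+\sigma\sqrt{n_a}}{\sqrt{q(S)}}.
\end{equation}
\end{lemma}
\begin{proof}
Each update sets a positive weight to zero. In one update, put $\tilde x_i=(\ip{x_i}{v_l}/\sqrt{\lambda_l})_{l\le R}$. Then $\sum_Tq_i\tilde x_i\tilde x_i^\top=I_R$, so $\sum_Tq_it_i=R$. The same matrix sum over $S$ has all eigenvalues at most $1$, and all but $j$ of them at most $u/\kappa$. Hence $\sum_Sq_it_i\le j+Ru/\kappa$. The weight removed from $i$ is proportional to $q_it_i$, and summing over the updates gives \eqref{eq:loss}.

For a unit vector $v\in\ker\Pi$ we have $\sum_Sq_i\ip{x_i}{v}^2\le\kappa$ and $\sum_Sq_i\ip{\xi_i}{v}^2\le n_a\sigma^2$. Minkowski's inequality gives \eqref{eq:resid}.
\end{proof}

By centring at empirical means, \eqref{eq:loss} applies with $(j,u)=(1,n_a\sigma^2)$ to subsets of $A_a$, and with $(j,u)=(k,n\sigma^2)$ to $\bigcup_aA_a$.

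Call $\nu$ \emph{supported} if it has a \emph{witness}, meaning weights $0\le f_i\le1/(\alpha n)$ of total mass at least $1-\zeta$ such that
\begin{equation}\label{eq:witness}
\sum_if_i\big(|\ip{x_i-\nu}{v}|-s\big)_+^p\le4\tau\qquad\text{for all unit }v.
\end{equation}

\begin{lemma}\label{lem:list}
Every point of $\cL$ is supported, and all but $o(1/\tau)$ centres are within $s$ of $\cL$.
\end{lemma}
\begin{proof}
For $p>2$, the uniform weights on $S$ are a witness, and $S=A_a$ yields a point within $2\sigma$ of $\mu_a$. From now on let $p=2$, so that $\tau=\sigma^2$.

\emph{Accepted points are supported.} Let $f$ satisfy \eqref{eq:test}. Let $P$ project onto the eigenvectors of $\sum_if_i(x_i-\nu)(x_i-\nu)^\top$ with eigenvalues above $4\tau$. These eigenvalues sum to at most $200\gamma$. Set $f_i=0$ whenever $\|P(x_i-\nu)\|>s$. This removes mass at most $200\gamma/s^2\le\zeta$. The remaining points satisfy $|\ip{x_i-\nu}{v}|-s\le|\ip{x_i-\nu}{(I-P)v}|$, which gives \eqref{eq:witness}.

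\emph{The first projection.} In Step 1, apply \eqref{eq:loss} to $\bigcup_aA_a$. The factor is at most $\eta/8+(1+\eta/2)^{-1}\le1-\eta/5$. The outliers lose weight at most $\delta n$, so the total weight removed is at most $5\delta n/\eta$. Hence all but $o(1/\tau)$ clusters satisfy
\[
q(A_a)\ge(1-\eta/10)n_a\ge(1+0.8\eta)n\tau .
\]
For these clusters, \eqref{eq:resid} gives
\begin{equation}\label{eq:intact}
\|(I-\Pi)\mu_a\|\le\sqrt{\frac{1+\eta/2}{1+0.8\eta}}+2\sigma\le1-\frac\eta{10}.
\end{equation}
Put $m_a=\Pi\mu_a$. By Lemma~\ref{lem:bulk}, there is a set $\mathcal O$ of $O(1)$ points within $\gamma$ of every $(1/\gamma)$-bulk mean of the $y_j$ with weights $1/n$. If \eqref{eq:intact} holds and $m_a$ is within $\eta/20$ of $\mathcal O$, then $\mu_a$ is within $1-\eta/20$ of $\mathcal O$. By Lemma~\ref{lem:pack}, this happens for $O(1)$ clusters. It thus suffices to treat a cluster $a$ with
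\begin{equation}\label{eq:away}
\|m_a-o\|>\eta/20\qquad\text{for all }o\in\mathcal O.
\end{equation}

\emph{A small neighbourhood contains half of $A_a$.} By \eqref{eq:proj}, at least $0.9n_a$ indices $j\in A_a$ have $\|y_j-m_a\|\le K$. By Chebyshev's inequality and a union bound over $\mathcal O$, one of these indices, $i$, also satisfies
\[
|\ip{y_i-m_a}{m_a-o}|\le\gamma\|m_a-o\|\qquad\text{for all }o\in\mathcal O.
\]
Since $\rank P_i\le4K^2/\gamma^3$, \eqref{eq:proj} shows that
\[
S=\{j\in A_a:\|y_j-m_a\|\le K,\ \|P_i(y_j-m_a)\|\le\gamma/2\}
\]
has at least $n_a/2$ elements. Choose $l\in S$. Then $S\subseteq T_{il}$.

Suppose that $|T_{il}|>\gamma n$, and let $z$ be the mean of the $y_j$ over $T_{il}$. It is a $(1/\gamma)$-bulk mean, so $\|z-o\|\le\gamma$ for some $o\in\mathcal O$. We have $\|z-y_i\|\le2K$, $\|z-m_a\|\le3K$ and $\|P_i(z-m_a)\|\le3\gamma/2$. For a unit $v\in\ker P_i$, Jensen's inequality gives $\ip{z-y_i}{v}^2\le\gamma^3n/|T_{il}|$. Thus $\|(I-P_i)(z-y_i)\|\le\gamma$. Splitting along $P_i$ and $I-P_i$ yields
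\[
|\ip{y_i-z}{m_a-z}|\le6K\gamma .
\]
By the choice of $i$,
\[
|\ip{y_i-m_a}{m_a-z}|\le\gamma(3K+\gamma)+K\gamma\le5K\gamma .
\]
Subtracting gives $\|m_a-z\|^2\le11K\gamma$. For small $\gamma$ this contradicts \eqref{eq:away}. Hence $|T_{il}|\le\gamma n$.

\emph{The second projection.} By \eqref{eq:loss}, the filter on $T_{il}$ removes from $S$ weight at most $\tau n/8+n_a/8\le n_a/4$. So $q(S)\ge n_a/4$, and \eqref{eq:resid} gives $\|(I-\Pi_{il})\mu_a\|\le\sqrt{32\gamma}+2\sigma$. By \eqref{eq:proj}, some $j\in A_a$ has $\|\Pi_{il}\xi_j\|^2\le8\gamma$. The proposal $\nu=\Pi_{il}x_j$ then satisfies $\|\nu-\mu_a\|^2\le41\gamma\le s^2$.

With uniform weights on $A_a$, the second moment matrix about $\nu$ is at most $2\tau I+2(\mu_a-\nu)(\mu_a-\nu)^\top$. The left side of \eqref{eq:test} is therefore at most $82\gamma$, and $\nu\in\cL$.
\end{proof}

\subsection{False Centres and Their Removal}

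Fix a witness for each point of $\cN$. Let $\cN_0$ consist of the points within $4s$ of a centre. Let $\cN_1$ consist of the other points whose witness has $f(O)\ge\zeta$, and let $\cN_2$ be the rest.

\begin{lemma}\label{lem:false}
We have $|\cN_1|=o(1/\tau)$, and $\cN_2$ is covered by $O(1)$ balls of radius $\varrho$. Each centre is within $4s$ of at most one point of $\cN_0$, and all but $o(1/\tau)$ centres are within $4s$ of exactly one.
\end{lemma}
\begin{proof}
For $D\ge4s$ and unit $v$, \eqref{eq:witness} implies
\begin{equation}\label{eq:tail}
f\{i:|\ip{x_i-\nu}{v}|\ge D/2\}\le4\tau(4/D)^p .
\end{equation}

\emph{The set $\cN_1$.} Let $\nu,\nu'\in\cN$ be at distance $D>8s$, with witnesses $f,f'$. Along the direction $\nu-\nu'$, each observation is at least $D/2$ from one of the two points. So \eqref{eq:tail} gives $\sum_i\min(f_i,f_i')=O(\tau)$.

The maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. Hence any $m$ points of $\cN_1$, with witnesses $f^1,\dots,f^m$, satisfy
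\[
\frac\delta\tau\ge\sum_{i\in O}\max_jf_i^j\ge m\zeta-O(m^2\tau).
\]
For $m=\lceil\sqrt\delta/\tau\rceil\le2\sqrt\delta/\tau$ and small $\delta$, this is impossible. Thus $|\cN_1|\le\sqrt\delta/\tau$.

\emph{The set $\cN_2$.} Let $\nu\in\cN_2$ and $D_a=\|\nu-\mu_a\|>4s$. Along $\nu-\mu_a$, each point of $A_a$ is at least $D_a/2$ from $\nu$ or from $\mu_a$. By \eqref{eq:tail} and (A2),
\[
f(A_a)\le4\tau\Big(\frac4{D_a}\Big)^p+\frac{n_a\tau}{\alpha n}\Big(\frac2{D_a}\Big)^p\le5w_a\Big(\frac4{D_a}\Big)^p .
\]
Put $L_0=4(5/\zeta)^{1/p}$. The clusters with $D_a>L_0$ carry $f$-mass at most $\zeta$. Delete these clusters and $O$, and normalize. This gives a probability vector $f'\le f/(1-3\zeta)$. The point $z=\sum_af'(A_a)\mu_a$ is an $L$-bulk mean of the centres with weights $w_a$, where $L=\max(10s^{-p},2L_0)$.

We have $\nu-z=\sum_if_i'(\nu-x_i)+\sum_if_i'\xi_i$. Take the inner product with a unit vector and apply Jensen's inequality to both sums. Using \eqref{eq:witness} for the first, and (A2) with $f_i\le1/(\alpha n)$ for the second, we obtain
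\[
\|\nu-z\|\le s+\Big(\frac{4\tau}{1-3\zeta}\Big)^{1/p}+\Big(\frac{\tau}{(1-3\zeta)\alpha}\Big)^{1/p}.
\]
Now $\tau/\alpha=1/(1+\eta)<1-\eta/2\le\varrho^p$. For small $\zeta$, $s$ and $\delta$, it follows that $\|\nu-z\|\le\varrho-s$. Lemma~\ref{lem:bulk} with $r=s$ gives the covering.

\emph{The set $\cN_0$.} Uniqueness holds because distances in $\cN$ exceed $8s$. By Lemma~\ref{lem:list} and maximality, all but $o(1/\tau)$ centres are within $9s$ of some $\nu\in\cN$. Points of $\cN_1$ account for $o(1/\tau)$ centres. Points of $\cN_2$ account for $O(1)$ centres, by Lemma~\ref{lem:pack} with radius $\varrho+9s<1$. If $\nu\in\cN_0$, it is within $4s$ of that same centre, since $13s<\sqrt2$.
\end{proof}

A point $c_a\in\cC$ with $\|c_a-\mu_a\|\le4s$ is called the \emph{representative} of cluster $a$.

\begin{lemma}\label{lem:select}
The points of $\cC$ are at least $D_0$ apart. All but $o(1/\tau)$ clusters have a representative, and all but $o(1/\tau)$ points of $\cC$ are representatives. In particular, $\tau|\cC|=k\tau+o(1)\le1$.
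\end{lemma}
\begin{proof}
Let $W$ be the kernel matrix in \eqref{eq:energy}, and let $\lambda$ be the minimizer. By optimality, $\lambda_\nu(W\lambda)_\nu=\lambda_\nu$ for every $\nu$.

Let $U\subseteq\cN$ lie in a ball of radius $\varrho$. Two independent draws from any distribution on $U$ have mean squared distance at most $2\varrho^2$. Since $W$ has positive entries, Jensen's inequality gives
\[
\lambda(U)\ge\sum_{\nu,\nu'\in U}\lambda_\nu\lambda_{\nu'}W_{\nu\nu'}\ge\lambda(U)^2e^{-2\beta\varrho^2}.
\]
Thus $\lambda(U)\le\tau^{-2\varrho^2/(1+\varrho^2)}=o(1/\tau)$. The optimality condition also gives $\lambda_\nu\le1$. By Lemma~\ref{lem:false}, $\lambda(\cN\setminus\cN_0)=o(1/\tau)$. Dropping nonnegative terms from $F$, we get
\[
F(\lambda)\ge\sum_{\nu\in\cN_0}(\lambda_\nu-1)^2-|\cN_0|-o(1/\tau).
\]
The points of $\cN_0$ are at least $D_0$ apart, and $D_0^2>1+\varrho^2$. Hence
\[
F(\lambda)\le F(\mathbf 1_{\cN_0})\le-|\cN_0|+\tau^{-2}e^{-\beta D_0^2}=-|\cN_0|+o(1/\tau).
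\]
Together these give $\sum_{\cN_0}(\lambda_\nu-1)^2=o(1/\tau)$. So $\{\nu:\lambda_\nu\ge1/2\}$ differs from $\cN_0$ in $o(1/\tau)$ points. Each deleted pair contains a point outside $\cN_0$, so the same holds for $\cC$. Lemma~\ref{lem:false} completes the proof.
\end{proof}

\subsection{The Assignment Error}

\begin{lemma}\label{lem:assign}
All but $O(1)$ represented clusters satisfy
\[
\frac1{n_a}\sum_{i\in A_a}\big(1-\pi_{c_a}(x_i)\big)\le\frac{k\tau}2+C\zeta .
\]
\end{lemma}
\begin{proof}
Fix a represented cluster $a$ and $c\in\cC\setminus\{c_a\}$. Put $z=c-c_a$, so that $\|z\|\ge D_0\ge1.4$. For $x=\mu_a+\xi$, let
\[
g=\|x-c_a\|^2-\|x-c\|^2\le2\ip\xi z+8s\|z\|-\|z\|^2 .
\]
If $\pi_c(x)>0$, optimality in \eqref{eq:assign} gives $\frac2p\pi_c\le g+\frac2p\pi_{c_a}$. Since $\pi_{c_a}\le1-\pi_c$, we obtain
\begin{equation}\label{eq:kkt}
2\pi_c\le1+\frac p2g,\qquad\text{and hence}\qquad g>-1,\quad\ip\xi z\ge\frac{\|z\|^2}6 .
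\end{equation}
By (A2), the average of $\pi_c$ over $A_a$ is at most $\tau(6/\|z\|)^p\le5^p\tau$. Call $c$ \emph{near} if $\|z\|\le6/\zeta$. The points that are not near contribute at most $\zeta$ in total.

Let $Q_a$ project onto the eigenvectors of $\tau\sum_{c\text{ near}}zz^\top$ with eigenvalues above $\zeta^3/4$. Its rank is $O(1)$. Call a near point \emph{irregular} if $\|Q_az\|<1-\zeta$.

Suppose that there are more than $\zeta/\tau$ irregular points, and let $\bar z$ be the mean of their vectors $z$. Then $\|Q_a\bar z\|\le1-\zeta$, and Jensen's inequality gives $\|(I-Q_a)\bar z\|\le\zeta/2$. Moreover, $c_a+\bar z$ is a $(12/\zeta)$-bulk mean of $\cC$ with weights $\tau$. By Lemma~\ref{lem:bulk}, $c_a$ lies in one of $O(1)$ balls of radius $1-\zeta/4<D_0/\sqrt2$, and these balls do not depend on $a$. By Lemma~\ref{lem:pack}, this happens for $O(1)$ clusters, which we exclude. For the other clusters, the irregular points contribute at most $5^p\zeta$.

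By \eqref{eq:proj}, only an $o(1)$ fraction of $A_a$ has $\|Q_a\xi\|>s$, and we count these observations as errors. Consider any other observation, and a near point $c$ that is not irregular and has $\pi_c>0$. Put $h=(I-Q_a)z$. By \eqref{eq:kkt}, $\ip\xi h\ge\|z\|(\|z\|/6-s)$. So $h\neq0$, and $u=\ip\xi h/\|h\|$ is at least $1/5$. Also,
\[
g\le10s\|z\|+2u\|h\|-\|h\|^2-(1-\zeta)^2\le u^2-1+3\zeta .
\]
Since $1+\frac p2(u^2-1)\le|u|^p$, inequality \eqref{eq:kkt} gives
\[
2\pi_c\le|u|^p+\tfrac32p\zeta\le(1+C\zeta)|u|^p .
\]
The vector $h$ does not depend on the observation. By (A2), this $c$ contributes at most $(1+C\zeta)\tau/2$. Summing over $c$ and using Lemma~\ref{lem:select} proves the claim.
\end{proof}

\subsection{Proof of Theorem 1}

Under (A5), $k\ge\eta/(2\tau)$, so part (ii) follows from Lemma~\ref{lem:select}. Under (A5), any $o(1/\tau)$ clusters also have total weight $o(1)$. For $p>2$, Lemmas~\ref{lem:select} and \ref{lem:assign} therefore give $\E\,\err\le k\tau/2+C\zeta+o(1)$, which proves (i).

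Now let $p=2$, without assuming (A5). Call a cluster \emph{large} if $w_a\ge4\tau/\gamma$. By \eqref{eq:loss}, the filter in Step 6 removes from a large cluster weight at most $(\tau/\gamma+w_a/4)n\le n_a/2$. So \eqref{eq:resid} gives
\[
\|(I-\Pi_0)\mu_a\|\le\sqrt{2\gamma}+\sqrt2\sigma\le2\sqrt\gamma .
\]
In particular, a large cluster has no representative in $\cC'$.

A cluster is of \emph{type I} if it has a representative in $\cC'$. It is of \emph{type II} if it is large or has a representative in $\cC\setminus\cC'$. The clusters of neither type, and the type I clusters excluded in Lemma~\ref{lem:assign}, number $o(1/\tau)$ and are not large. Their total weight is $o(1)$.

\emph{Type I.} By \eqref{eq:proj}, $c_a$ claims all but a fraction $(\gamma+\tau)/s^2\le\zeta$ of $A_a$. Claimed observations keep their labels from Step 5. Matching $a$ with $c_a$, Lemma~\ref{lem:assign} bounds the expected error fraction of each remaining type I cluster by $k\tau/2+C\zeta$.

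\emph{Type II, claimed observations.} Here $\|(I-\Pi_0)\mu_a\|\le2\zeta$. For $c\in\cC'$, put $t_c=\|\Pi_c(c-\mu_a)\|$, so that $t_c\ge\|c-\mu_a\|-2\zeta$.

If $c$ is a representative, it represents another cluster, and $t_c\ge\sqrt2-4s-2\zeta$. The other $o(1/\tau)$ points of $\cC'$ have $t_c\ge\zeta/2$. Indeed, if $a$ is represented, then $t_c\ge D_0-4s-2\zeta$. If $a$ is large, then $t_c\ge\|(\Pi_c-\Pi_0)(c-\mu_a)\|\ge\zeta-2\sqrt\gamma$.

If $c$ claims $\mu_a+\xi$, the component of $\xi$ along $\Pi_c(c-\mu_a)$ is at least $t_c-5s$. By Chebyshev's inequality, the claimed fraction of $A_a$ is at most
\[
\frac{k\tau}{(\sqrt2-3\zeta)^2}+o(1)\le\frac{k\tau}2+C\zeta .
\]
We count all these observations as errors.

\emph{Type II, unclaimed observations.} Call an unclaimed observation \emph{good} if it belongs to a type II cluster and $\|\Pi_0\xi_i\|\le1/8$. The other unclaimed observations, over the whole data set, number at most $(\zeta+64\gamma+o(1))n\le2\zeta n$.

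The balls of radius $3/8$ about the projected type II centres $\Pi_0\mu_a$ are disjoint. Suppose that the ball of $a$ contains the projections of $g_a$ good and $j_a$ other unclaimed observations. If the first of these in the random order is good, then Step 7 gives its index to every good observation of $A_a$, and we match $a$ with that label. These labels differ between clusters. When $g_a>0$, the expected number of good observations lost is at most $g_aj_a/(g_a+j_a)\le j_a$. Finally, $\sum_aj_a\le2\zeta n$.

Adding the contributions gives $\E\,\err\le k\tau/2+C\zeta+o(1)\le k\tau/2+\eta$. \hfill$\square$

\subsection{Proof of Theorem 2}

From here on, $o(\cdot)$ refers to the limit in Theorem~\ref{thm:minimax}. Rescale so that $\Delta=\sqrt2$, and thus $k\sigma^p\to\theta$.

\emph{Upper bound for $\theta<1$.} Fix $\theta'\in(\theta,1)$, and define $\sigma'$ by $k\sigma'^p=\theta'$. Fix $\eta\le1/4$ with $(1+\eta)\theta'<1<\theta'/\eta$. Let $\delta$ be given by Theorem~\ref{thm:main}, and let $t>0$ be sufficiently small in terms of these constants.

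With probability $1-o(1)$, every component has $n_a=(1+o(1))n/k$ observations. Condition on such labels. For the analysis, discard the observations with $\|\xi_i\|^2>\sigma^2d/t$. Each is discarded with probability at most $t$.

We use the matrix Chernoff bound \cite{Tr}. If $Y_i$ are independent positive semidefinite $d\times d$ matrices with $\|Y_i\|\le M$ and $\|\sum_i\E Y_i\|\le m$, then for $0<t\le1$,
\[
\mathbb P\Big(\Big\|\sum_iY_i\Big\|>(1+t)m\Big)\le d\,e^{-t^2m/(3M)} .
\]
It implies that each component satisfies
\begin{equation}\label{eq:emp}
\sup_{\|v\|=1}\frac1{n_a}\sum_{i\text{ kept}}|\ip{\xi_i}v|^p\le\frac{1+t}{(1-t)^p}\,\sigma^p
\end{equation}
with probability $1-o(1)$. For $p=2$, the failure probability is at most $d\exp(-t^3n_a/(3d))$. For $p>2$, apply the scalar case on a $t$-net of the sphere, noting that the $p$-th root of the sum is a seminorm in $v$. The failure probability is then at most $(3/t)^d\exp(-t^2n_a(t/d)^{p/2}/3)$.

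By Markov's inequality and $\varepsilon\to0$, with probability $1-o(1)$ only $o(k)$ components violate \eqref{eq:emp} or lose more than a fraction $3t$ to truncation and replacement. Regard these components, and all discarded or replaced observations, as outliers. For small $t$, the data then satisfy (A1)--(A5) with $\sigma'$ in place of $\sigma$.

Theorem~\ref{thm:main} gives $\limsup\mathcal R\le\theta'/2+\eta$. Letting $\eta\downarrow0$ and $\theta'\downarrow\theta$ slowly enough along the sequence gives estimators with limiting risk at most $\theta/2$. For $p=2$ they run in polynomial time.

\emph{Lower bound for $0<\theta<1$.} Fix $t\in(0,\theta)$. Let component $a$ be the law of $e_a+Be_J$ in $\R^k$, where $B$ is Bernoulli$(t)$ and $J$ is independent and uniform on $[k]$. The means $e_a+(t/k)\mathbf 1$ are $\sqrt2$ apart. For unit $v$, we have $\E|Bv_J|^p\le t/k$ and $|\E Bv_J|\le k^{-1/2}$. The central $p$-th moment is therefore at most $t/k$ for $p=2$, and at most $(1+o(1))t/k$ for $p>2$. So the mixture is admissible for large $k$.

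An expected fraction $t(1-1/k)$ of the observations equal $e_a+e_b$ with $a\ne b$. Given the data, their labels are independent and uniform on $\{a,b\}$. Fix also the output partition. Under any fixed matching, each such observation is wrong with probability at least $1/2$. There are at most $(n+1)^k$ matchings, so Hoeffding's maximal inequality gives
\[
\mathcal R\ge\frac t2\Big(1-\frac1k\Big)-\sqrt{\frac{k\log(n+1)}{2n}}=\frac t2-o(1),
\]
because $n\ge k^2$ eventually. Now let $t\uparrow\theta$.

\emph{Lower bound for $\theta>1$.} Fix $m$. Eventually $d\ge mk$. Let
\[
x=(e_{J_1},\dots,e_{J_m})\in\R^{mk},
\]
where $J_1,\dots,J_m$ are independent and uniform on $[k]$. For each $r\le m$, taking $J_r$ as the label expresses this one law as a uniform mixture with means $\sqrt2$ apart.

In a unit direction $v=(v_1,\dots,v_m)$, the noise is $\sum_{l\ne r}Y_l$, where the $Y_l=\ip{v_l}{e_{J_l}-\mathbf 1/k}$ are independent and centred. Its variance is at most $1/k$. For $p>2$, expanding about the largest summand gives
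\[
\Big|\sum_lY_l\Big|^p\le\sum_l|Y_l|^p+C_{p,m}\sum_{l\ne l'}|Y_l|^{p-1}|Y_{l'}| .
\]
As before, $\E|Y_l|^p\le(1+o(1))\|v_l\|^p/k$. Also $\E|Y_l|\le k^{-1/2}$, so each cross term has expectation $O(k^{-(p-1)/p-1/2})=o(1/k)$. The $p$-th moment is thus at most $(1+o(1))/k$, and all $m$ mixtures are admissible for large $k$.

Run any estimator on a sample from this law. Let $G_r$ be the set of observations that are correct under an optimal matching for the labels $J_r$. For $r\ne r'$, there is a permutation $\psi$ of $[k]$ with $J_{r'}=\psi(J_r)$ on $G_r\cap G_{r'}$. Hoeffding's maximal inequality over the $k!$ permutations gives
\[
\frac1n\E|G_r\cap G_{r'}|\le\frac1k+\sqrt{\frac{k\log k}{2n}}=o(1).
\]
By Bonferroni's inequality, $\sum_r\E|G_r|\le(1+o(1))n$. So one of the $m$ mixtures has expected error at least $1-1/m-o(1)$. Since $m$ is arbitrary, $\mathcal R\to1$. \hfill$\square$

\subsection{Proof of Corollary 2.1}

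For $\theta<1$, use the reduction in the upper bound above with Theorem~\ref{thm:main}(ii), and let $\eta\downarrow0$ slowly.

For $\theta>1$, the $mk$ means of the $m$ mixtures above are at least $\sqrt{2(1-1/k)}>2\Delta/3$ apart. A returned point is therefore within $\Delta/3$ of at most one of them. The output has the same law under all $m$ mixtures. If it has at most $Lk$ points, then for one mixture the expected fraction of means located is at most $L/m$. Since $m$ is arbitrary, the claim follows. \hfill$\square$

\end{document}
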